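# Sequential Detection with Signaling: The Second-Order Risk and When Two Thresholds Suffice

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $N$ observers who test a binary hypothesis sequentially and can communicate only by stopping. Nayyar and Teneketzis showed, by a three-stage example with time-varying statistics, that two-threshold policies need not be optimal in this problem. We analyze the classical setting of i.i.d. observations. We assume log-likelihood ratios of finite variance, public stopping decisions, a sufficiently long horizon, and operating costs under which larger groups acquire information more cheaply. As the cost $c$ of time tends to zero, the optimal risk is $c(\alpha L+\beta\sqrt L+o(\sqrt L))$, where $L=\log(1/c)$. We identify $\beta>0$ through a Gaussian team problem. For two observers who pay equal prices for information, we solve this problem explicitly and show that two-threshold policies attain $\beta$. For three or more observers, even identical Gaussian ones, the best two-threshold policy loses $\Theta(c\sqrt L)$. The same holds for two observers whose prices differ under both hypotheses. This loss has the same order as the entire cost of decentralization.

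## I. Introduction

A sensor with a small energy budget may be able to transmit only once, just before it shuts down. A network of such sensors must decide who stops and when. Its only means of coordination are the stopping decisions themselves.

In static decentralized detection the sample sizes are fixed, and likelihood-ratio thresholds are optimal for conditionally independent observations [1], [2]. In sequential detection the sample sizes are chosen on line. A single observer should continue while its posterior belief lies between two thresholds [3]. This remains true for observers who do not see one another's decisions [4].

Nayyar and Teneketzis [5] let two observers see each other's decisions. They showed that four thresholds always suffice, and gave an example in which two do not. They treated one-way communication in [6] and general networks in [7]. These results describe the best response of one observer to fixed policies of the others. They do not give the optimal risk, and [7] notes the difficulty of global optimization. Moreover, the counterexample has three stages, and each observation in it is either useless or conclusive. It does not say whether two thresholds fail for ordinary observations, or by how much.

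We answer these questions in the small-cost regime of Chernoff [8]. We assume i.i.d. observations, finite variances, public decisions and economies of scale, as specified in Section II.

1. We find the optimal risk, over all policies, up to $o(c\sqrt L)$. The coefficient of $c\sqrt L$ is the value of a team problem in which each observer holds one Gaussian number (Theorem 1).
2. For two observers with equal prices of information, we find asymptotically optimal threshold boundaries. For identical observers the coefficient has a closed form (Theorem 2).
3. Two-threshold policies lose $\Theta(c\sqrt L)$ whenever $N\ge3$, and whenever $N=2$ and the prices differ under both hypotheses (Theorem 3).

For symmetric hypotheses, such as a Gaussian shift, this is a complete classification: two thresholds suffice to order $c\sqrt L$ only for a pair of observers with equal prices.

The closest asymptotic results concern sensors that report to a fusion center and keep observing. Mei [9] obtained first-order optimality. Fellouris and Moustakides [10] obtained a bounded excess delay in continuous time, using repeated messages. Several of our ingredients have precedents. Information is encoded in transmission times in [10], [11], and private values are revealed by exit times in ascending auctions [12]. A trade-off between stopping early and overshooting, on roughly the scale $\sqrt L$, arises in centralized multistage tests [13], [14]. To our knowledge, the limit problem, its solution and the classification are new.

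Section II states the problem. Section III introduces the limit problem and gives the optimal risk. Section IV treats two observers with equal prices, and Section V proves the failure of two-threshold policies. Section VI concludes. The longer proofs are in the appendices.

*Notation:* $X_{1:n}$ denotes $X_1,\dots,X_n$, and $x^+=\max(x,0)$. We write $\mathbb E[X;G]$ for $\mathbb E[X\mathbf 1_G]$. The standard normal density and distribution function are $\varphi$ and $\Phi$. The letter $e$ always denotes a price.

## II. Problem Formulation

The hypothesis $H\in\{0,1\}$ has prior probabilities $p_0,p_1>0$. We write $\mathbb P_h$ and $\mathbb E_h$ for conditioning on $H=h$. The set of observers is $\mathcal N=\{1,\dots,N\}$, with $N\ge2$. We assume the following.

1. Under $\mathbb P_h$, the observations $Y^i_n$ are independent over $i$ and $n$, and $Y_n^i$ has law $P^i_h$ on a standard Borel space.
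2. The laws $P^i_0$ and $P^i_1$ are distinct and mutually absolutely continuous. Under $\mathbb P_h$, the increments of
$$S^{i,h}_n=\sum_{m\le n}\log\frac{dP^i_h}{dP^i_{1-h}}(Y^i_m)$$
have finite mean $I^h_i$ and finite variance $v^h_i$. Both are then positive.

At time $n$, each active observer chooses
$$U^i_n=\gamma^i_n(Y^i_{1:n},U^1_{1:n-1},\dots,U^N_{1:n-1})\in\{0,1,b\}.$$
The blank $b$ means that it continues. At its first non-blank decision, at time $\tau^i$, it stops for good. The final decision $U$ is that of the last observer to stop, with ties resolved in favor of the largest index. Let $A_n=\{i:\tau^i\ge n\}$. A policy $\Gamma=(\gamma^i_n)$ has risk
$$\mathcal J_c(\Gamma)=\mathbb E\Big[c\sum_{n\ge1}K(A_n)+J(U,H)\Big].$$
Here $K(\emptyset)=0$ and $K(A)>0$ otherwise, while $J(h,h)=0$ and $J(1-h,h)>0$. Up to an additive constant, the problem of [5] is the case $N=2$, $K(\{1,2\})=K$, $K(\{i\})=k$, with operating costs scaled by $c$.

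Put $L=\log(1/c)$ and $\rho=\max_i\int\sqrt{dP^i_0\,dP^i_1}<1$. All observers must stop by a horizon $T$, which may depend on $c$. We allow any $T$ with
$$T_0:=\lceil L/\log(1/\rho)\rceil\le T\le\infty .$$

**Definition 1.** The *price of information* of a nonempty group $A$ is
$$e^h(A)=K(A)\Big/\sum_{i\in A}I^h_i .$$
We write $e^h=e^h(\mathcal N)$.

Throughout the paper we assume economies of scale:
$$e^h(B)<e^h(A)\qquad\text{for }\emptyset\ne A\subsetneq B,\quad h=0,1.\tag{1}$$
For identical observers, (1) holds if $K(A)=k_0+k_1|A|$ with $k_0>0$ and $k_1\ge0$. For identical observers in the model of [5], it says that $K<2k$.

*Problem P:* Determine $\mathcal J^*_c=\inf_\Gamma\mathcal J_c(\Gamma)$, and policies that approach it, as $c\to0$.

**Definition 2.** A policy is a *two-threshold policy* if, as long as nobody has stopped, each observer sends $1$ when its posterior probability of $H=0$ is below a lower threshold, $0$ when it is above an upper threshold, and $b$ in between. The thresholds may depend on $i$, $n$ and $c$, and any convention may be used at the endpoints. The infimum of the risk over these policies is $\mathcal J^{\rm th}_c$.

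The silence of the others multiplies an observer's posterior odds by a deterministic factor. The thresholds may therefore be placed on $S^{i,0}_n$ instead. Definition 2 imposes nothing after the first stop, which makes our negative result stronger. For $N=2$ the remaining observer faces Wald's problem, so it too can use two thresholds without loss [5].

## III. The Dropout Problem and the Optimal Risk

Fix $h$ and omit it from the notation. Put $I=\sum_iI_i$. The team needs a total log-likelihood ratio of about $L$, which takes about $L/I$ steps. By then, observer $i$ is short of its mean by $\sqrt L\,Z_i$, where $Z_i$ is nearly Gaussian. This normalized deficit hardly changes during the next $O(\sqrt L)$ steps. If the expected information collected is $L+t\sqrt L$, the test can end once $t\ge\sum_iZ_i$.

Accordingly, let $Z_1,\dots,Z_N$ be independent, with $Z_i\sim\mathsf N(0,\sigma_i^2)$ and $\sigma_i^2=v_i/I$. Put $W=\sum_iZ_i$.

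**Definition 3.** A *protocol* is a finite or infinite binary tree of queries $(t,i,D)$. Such a query means that, at clock $t\in\mathbb R$, observer $i$ leaves if and only if $Z_i$ lies in the Borel set $D$. We require that:

- only observers who have not left are queried;
- clocks do not decrease along a branch;
- a leaf is reached when one observer remains, and this happens almost surely, at an integrable clock.

Unreachable branches may be omitted. The *spine* is the branch on which every answer is "no". The protocol is *monotone* if every set queried on the spine is a lower half-line, with $\emptyset$ and $\mathbb R$ allowed.

Let $t_1\le\dots\le t_{N-1}$ be the departure clocks, and let $B_r$ be the group left after $r$ departures. The last observer continues until $t_N=\max(t_{N-1},W)$. The cost and the loss are
$$R=e\,t_1+\sum_{r=1}^{N-1}e(B_r)(t_{r+1}-t_r),$$
$$\Lambda=R-eW=e(t_N-W)+\sum_{r=1}^{N-1}\big(e(B_r)-e\big)(t_{r+1}-t_r).\tag{2}$$
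They have the same mean.

*Problem Q:* Find $\kappa=\inf\mathbb E\Lambda$ over all protocols, and $\hat\kappa=\inf\mathbb E\Lambda$ over monotone protocols.

Let $\bar e=\max_Ae(A)$. Let $\Delta>0$ be the smallest of $e$ and the differences $e(A)-e(B)$ in (1). For fixed departures, $R$ and $\Lambda$ are $\bar e$-Lipschitz in $W$. Also, by (2),
$$\Lambda\ge\Delta|t_r-W|,\qquad r=1,\dots,N.\tag{3}$$
Let $f_j(z)$ be the clock of the first spine query to $j$ whose set contains $z$, or $\infty$ if there is none. Then
$$t_1=\min_jf_j(Z_j).\tag{4}$$
In a monotone protocol each $f_j$ is nondecreasing.

The next two lemmas relate Problems P and Q. For a policy $\Gamma$, put
$$x_h(\Gamma)=\frac{\mathbb E_h\sum_nK(A_n)-e^hL}{\sqrt L}.$$

**Lemma 1.** Suppose that $\mathcal J_c(\Gamma_c)\le c\sum_hp_he^hL+O(c\sqrt L)$ along a sequence $c\to0$.

(i) For both $h$, $\liminf x_h(\Gamma_c)\ge\kappa_h$.

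(ii) If the $\Gamma_c$ are two-threshold policies, then $\liminf x_h(\Gamma_c)\ge\hat\kappa_h$ for some $h$ along some subsequence.

*Proof:* See Appendix I. ∎

**Lemma 2.** For every $\varepsilon>0$ there are policies $\Gamma_c$ with $\mathbb EJ(U,H)=O(c)$ and $\limsup x_h(\Gamma_c)\le\kappa_h+\varepsilon$ for both $h$. There are also two-threshold policies with these properties, with $\hat\kappa_h$ in place of $\kappa_h$.

*Proof:* See Appendix II. ∎

**Theorem 1.** Under the assumptions of Section II, $0<\kappa_h<\infty$ and
$$\mathcal J^*_c=c\sum_{h=0}^1p_h\big(e^hL+\kappa_h\sqrt L\big)+o(c\sqrt L).$$

*Proof:* Letting all observers but one leave at clock $0$ shows that $\kappa\le\hat\kappa<\infty$. Given $Z_j$, the variable $W$ has a bounded density. By (4), $\mathbb P(|t_1-W|\le\delta)=O(\delta)$ uniformly over protocols. Hence $\kappa>0$ by (3). The expansion follows from Lemma 1(i) and Lemma 2. ∎

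*Discussion:* A centralized Wald test with thresholds $\pm L$ has risk $c\sum_hp_he^hL+O(c)$. The term in $\sqrt L$ is therefore the cost of decentralization. In the policies of Appendix II, each observer uses at most one stopping interval at any time before $T_0$, and the values of the intermediate messages are never read. To this order, the times of the stops carry all the useful information.

## IV. Two Observers with Equal Prices

Let $N=2$, and suppose that $e(\{1\})=e(\{2\})=e/\lambda$. By (1), $0<\lambda<1$. Define
$$Q_i(x)=\mathbb P(Z_i>x),\qquad\psi_i(x)=Q_i^{-1}\big(\lambda Q_i(x)\big).$$

**Theorem 2.** (i) For each $t$, the equations
$$t=z_1+\psi_2(z_2)=z_2+\psi_1(z_1)\tag{5}$$
have a unique solution $(z_1(t),z_2(t))$. Each $z_i(\cdot)$ is an increasing homeomorphism of $\mathbb R$. With $t^*=\min_iz_i^{-1}(Z_i)$,
$$\kappa=\hat\kappa=\mathbb E\Big[e\,t^*+\frac e\lambda(W-t^*)^+\Big].$$

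(ii) If also $\sigma_1=\sigma_2=\sigma$, then
$$\kappa=\frac{e\sigma}{\sqrt\pi}\left[\frac{\Phi\big(\sqrt2\,\Phi^{-1}(\lambda)\big)}{\lambda^2}-1\right].\tag{6}$$

(iii) If the two prices are equal under each hypothesis, then $\mathcal J^{\rm th}_c-\mathcal J^*_c=o(c\sqrt L)$.

*Proof:* See Appendix III. ∎

*Discussion:* Observer $i$ should leave as soon as $Z_i\le z_i(t)$. Equation (5) has a simple meaning. An observer on its boundary, knowing that the other is still silent, assigns probability exactly $\lambda$ to the event that the pooled evidence is still insufficient.

Consider the model of [5] with $k<K<2k$ and two identical Gaussian-shift observers, each with divergence $I_1$ per sample. Then $\sigma=1$ and $\lambda=K/(2k)$, so
$$\mathcal J_c^*=\frac{cK}{2I_1}\left\{L+\left[\frac{\Phi(\sqrt2\,\Phi^{-1}(\lambda))}{\lambda^2}-1\right]\sqrt{\frac L\pi}\right\}+o(c\sqrt L).$$

## V. Failure of Two-Threshold Policies

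Outside the case of Section IV, monotone protocols stay bounded away from the optimum.

**Lemma 3.** If $N\ge3$, or if $N=2$ and $e(\{1\})\ne e(\{2\})$, then $\hat\kappa>\kappa$.

*Proof:* See Appendix IV. ∎

**Theorem 3.** Under the assumptions of Section II, suppose that $N\ge3$, or that $N=2$ and $e^h(\{1\})\ne e^h(\{2\})$ for both $h$. Then
$$0<\min_hp_h(\hat\kappa_h-\kappa_h)\le\liminf_{c\to0}\frac{\mathcal J^{\rm th}_c-\mathcal J^*_c}{c\sqrt L}\le\limsup_{c\to0}\frac{\mathcal J^{\rm th}_c-\mathcal J^*_c}{c\sqrt L}\le\sum_hp_h(\hat\kappa_h-\kappa_h).$$
In particular, no two-threshold policy is optimal when $c$ is small.

*Proof:* The upper bound follows from Lemma 2 and Theorem 1. For the lower bound, take a sequence realizing the lower limit, and two-threshold policies within $c$ of $\mathcal J_c^{\rm th}$. They satisfy the hypothesis of Lemma 1. Apply part (ii) to one hypothesis and part (i) to the other. Positivity is Lemma 3. ∎

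**Corollary 1.** Suppose in addition to the assumptions of Section II that $I^0_i=I^1_i$ for every $i$. Then $\mathcal J^{\rm th}_c-\mathcal J^*_c=o(c\sqrt L)$ if and only if $N=2$ and $e^0(\{1\})=e^0(\{2\})$.

*Proof:* The prices do not depend on $h$, so either Theorem 2(iii) or Theorem 3 applies. ∎

*Discussion:* Consider an observer whose evidence is unusually weak. It knows that the test will run long. Its partners do not, and they will drop out on the strength of their own evidence, leaving an expensive group to finish. The observer can prevent this by stopping early, at a time reserved for that warning. It then stops at an intermediate belief and continues at more extreme beliefs on both sides. No two-threshold rule does this.

For two observers with equal prices the warning is useless, since one observer must finish alone and it does not matter which. With three identical observers, the warning lets two finish together instead of one.

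## VI. Conclusions

For i.i.d. observations and operating costs with economies of scale, we determined the optimal risk of sequential detection with signaling through order $c\sqrt L$. The failure of two thresholds found in [5] occurs in every such network of three or more observers. Its cost is a vanishing fraction of the total risk, but a fixed fraction of the cost of decentralization.

We evaluated $\kappa$ only for two observers with equal prices, and we did not estimate $\hat\kappa-\kappa$ numerically. Our results also leave open whether two thresholds suffice for two observers whose prices agree under exactly one hypothesis.

## Appendix I: Proof of Lemma 1

The assumed bound on the risk implies that both error probabilities are $O(cL)$ and all expected stopping times are $O(L)$. Fix $h$ and work under $\mathbb P_h$.

*Step 1: Writing the operating cost as a loss.* Let $\nu_1\le\dots\le\nu_N$ be the ordered stopping times. Ties are broken by any fixed order of the observers. Let $B_r$ be the group left after $r$ stops, and put
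$$\theta_n=\sum_iI_i\min(n,\tau^i),\qquad S=\sum_iS^i_{\tau^i},$$
$$s_r=\frac{\theta_{\nu_r}-L}{\sqrt L},\qquad\hat W=\frac{\theta_{\nu_N}-S}{\sqrt L}.$$
Wald's first and second identities give $\mathbb E\hat W=0$ and $\mathbb E\hat W^2=O(1)$.

The variable $S$ is the log-likelihood ratio of all the data collected. A change of measure gives $\mathbb P_h(S\le-y)\le\exp(-y)$ and
$$\mathbb P_h(S\le L-y)\le\mathbb P_h(U\ne h)+\exp(L-y)\,\mathbb P_{1-h}(U=h)\le O(L)\big(c+\exp(-y)\big).$$
Integrating these bounds gives $\mathbb E(L-S)^+=O(\log L)$.

Since $K(A_n)=e(A_n)(\theta_n-\theta_{n-1})$,
$$x_h=\mathbb E\Big[e\,s_1+\sum_{r=1}^{N-1}e(B_r)(s_{r+1}-s_r)\Big].\tag{7}$$
Let $\hat\Lambda$ be the loss (2) computed from the departures $(s_r,B_r)_{r<N}$, with $\hat W$ in place of $W$. Because $s_N-\hat W=(S-L)/\sqrt L$, we have
$$\max(s_{N-1},\hat W)\le s_N+(L-S)^+/\sqrt L.$$
Therefore
$$x_h\ge\mathbb E\hat\Lambda-o(1).\tag{8}$$
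In particular $x_h\ge-o(1)$ for both $h$. The bound on the risk then shows that both $x_h$ are bounded. By (8) and (3), $\mathbb E|s_r|=O(1)$ for $r<N$. By (7), the same holds for $r=N$.

*Step 2: Freezing the deficits.* Let $n_0=\lfloor(L-L^{3/4})/I\rfloor$. If $\nu_1\le n_0$, then $s_1\le-L^{1/4}$. Hence the event
$$G=\{\nu_1>n_0\}\cap\bigcap_i\{S^i_{n_0}\ge I_in_0/2\}$$
has probability tending to one.

The event $\{\nu_1>n_0\}$ says that each observer, having heard only blanks, has sent only blanks. Thus $G$ is a product of events concerning the separate blocks $Y^i_{1:n_0}$. Under $\mathbb P'=\mathbb P_h(\cdot\mid G)$, these blocks remain independent. Later observations are independent of them and keep their original law.

Put $Z^c_i=(I_in_0-S^i_{n_0})/\sqrt L$. Under $\mathbb P'$, it converges in law to $Z_i$ and has a bounded second moment. Moreover,
$$\mathbb E'\sum_iI_i(\tau^i-n_0)=L+\sqrt L\,\mathbb E's_N-In_0=O(L^{3/4}).$$
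Wald's second identity, applied to the increments after $n_0$, gives
$$\mathbb E'\Big(\hat W-\sum_iZ_i^c\Big)^2=O(L^{-1/4}).$$

*Step 3: Simulating the policy by a protocol.* Use the quantile coupling to write $Z^c_i=q_i(Z_i)$, with $q_i$ nondecreasing and the $Z_i$ independent Gaussians. Convergence in law and bounded second moments give $\mathbb E'|Z^c_i-Z_i|\to0$. Hence $\mathbb E'|\hat W-W|\to0$.

Generate block $i$ from its conditional law given $Z^c_i$, using an independent uniform variable. Let $\xi$ consist of these uniform variables and all observations after $n_0$. It is independent of $(Z_i)$.

For almost every fixed $\xi$, the policy is a protocol. At each time $n>n_0$, take the active observers in the fixed order. Ask each one, at clock $(\theta_n-L)/\sqrt L$, whether it sends $0$ and whether it sends $1$. The clock is determined by earlier answers. Given those answers and $\xi$, each question concerns only the queried observer's $Z_i$.

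The conditional mean of $\Lambda$ given $\xi$ is therefore at least $\kappa$. By nonnegativity and the Lipschitz property,
$$\mathbb E\hat\Lambda\ge\mathbb P(G)\big(\mathbb E'\Lambda-\bar e\,\mathbb E'|\hat W-W|\big)\ge\kappa-o(1).\tag{9}$$
With (8), this proves (i).

*Step 4: Two-threshold policies.* Consider the continuation intervals for the log-likelihood ratios on the all-blank history. Let $n_1$ be the first time after $\min_hn_0^h$ at which the interval of some observer $j$ omits $0$.

Choose $h$ so that this interval lies in $\{S^{j,h}<0\}$, and put $j$ first in the tie-breaking order. If $n_1=\infty$, choose either $h$. Pass to a subsequence on which $h$ is constant.

For small $c$ we have $n_1>n_0^h$. Otherwise $G$ would imply $S^{j,h}_{n_1}<0$, an event of probability at most $\rho^{n_1}\to0$.

Call $\xi$ *good* if $S^i_n-S^i_{n_0}>-I_in_0/2$ for all $i$ and all $n>n_0$. The walks have positive drift, so $\xi$ is good with probability tending to one. For good $\xi$, every $S^i_n$ with $n>n_0$ is positive and is a nonincreasing function of $Z_i$.

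For $n_0<n<n_1$, the continuation intervals contain $0$. An observer on the spine can thus stop only through the threshold on the positive side, which means that $Z_i$ lies in a lower half-line. At time $n_1$, observer $j$ stops surely. Its message is determined by at most one threshold, so it can be obtained by querying a lower half-line and then $\mathbb R$.

The protocol is therefore monotone for good $\xi$. Restricting the expectation in (9) to good $\xi$ proves (ii). ∎

## Appendix II: Proof of Lemma 2

*Step 1: Regular protocols.* A *sweep* of observer $i$ is a sequence of queries
$$(-\infty,y],\quad(-\infty,y+\delta],\quad(-\infty,y+2\delta],\ \dots$$
at one clock, continued until $i$ leaves. Call a protocol *regular* if it consists of a finite tree of queries with sets $(x,y]$, where $-\infty\le x<y<\infty$, followed by sweeps. At each end of the finite tree where several observers remain, all but one are swept in turn at the same clock.

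Let $y_i$ be the right endpoint of the query on which $i$ leaves, and let $\ell$ be the last observer. The *certified cost* $R^\sharp$ is $R$ computed with
$$t_N=\max\Big(t_{N-1},\,Z_\ell+\sum_{i\ne\ell}y_i\Big).$$

*Claim:* For every protocol there are regular protocols with $\mathbb ER^\sharp$ arbitrarily close to $\mathbb ER$. They can be chosen monotone if the original protocol is monotone.

*Proof of claim:* Truncate the tree at a large depth, and there let all but one observer leave at the current clock. The truncated clocks lie between the root clock and $t_{N-1}$. By dominated convergence, the mean cost changes arbitrarily little.

Next, form the cells $(-\infty,-m]$ and $(j/m,(j+1)/m]$ for $-m^2\le j<m^2$. As $m\to\infty$, each of the finitely many query sets can be approximated in Gaussian measure by a union of cells. Replace the query by successive queries of these cells at the same clock. On the spine of a monotone protocol, use increasing half-lines with grid endpoints instead.

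Carry out the forced departures by sweeps with $y=-m$ and $\delta=1/m$. Do the same at any omitted branch that has become reachable. The departures change with probability tending to zero, and the clocks stay in a fixed bounded set. Finally,
$$0\le y_i-Z_i\le1/m+(-m-Z_i)^+ .$$
The Lipschitz property now proves the claim.

*Step 2: The policy.* Choose a regular protocol $\mathcal P^h$ for each $h$. Define
$$Z^{i,h}_n=\frac{I^h_in-S^{i,h}_n}{\sqrt L},\qquad\theta^h_n=\sum_iI^h_i\min(n,\tau^i).$$
A query $(t,i,D)$ of $\mathcal P^h$ is executed at the first time $n$ that is later than the previous query of $\mathcal P^h$, has the parity of $h$, and satisfies $\theta^h_n\ge L+t\sqrt L$. At that time, observer $i$ stops and sends $h$ if and only if
$$Z^{i,h}_n\in D\quad\text{and}\quad S^{i,h}_n>0.$$

Both protocols run until the first stop. Its parity identifies the protocol that caused it, and the other protocol is abandoned. Once a single observer $\ell$ remains, it declares $h$ at the first subsequent time at which
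$$S^{\ell,h}_n+\sum_{i\ne\ell}\big(I^h_i\tau^i-y_i\sqrt L\big)\ge L.\tag{10}$$
At time $T_0$ these rules are overridden. Every active observer then stops and declares the hypothesis favored by its own log-likelihood ratio.

If both protocols are monotone, this is a two-threshold policy. Indeed, before the first stop and before $T_0$, the queried observer stops on an upper half-line of $S^{i,h}_n$, and the others continue.

*Step 3: Errors.* Each term of the sum in (10) is at most $S^{i,h}_{\tau^i}$. A declaration of $h$ through (10) thus implies that the total log-likelihood ratio is at least $L$. Under $\mathbb P_{1-h}$, this has probability at most $c$. An error at $T_0$ has probability at most $N\rho^{T_0}\le Nc$. Hence $\mathbb EJ(U,H)=O(c)$.

*Step 4: Operating cost.* Work under $\mathbb P_h$, and put $Z^*=\max_{i,\,n\le T_0}|Z^{i,h}_n|$. Doob's inequality gives $\mathbb E(Z^*)^2=O(1)$. The operating cost $\sum_nK(A_n)$ is always $O(L)$. The complement of $E=\{Z^*\le L^{1/3}\}$ therefore contributes $O(L^{1/3})$ to its mean.

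Neither protocol makes a query before a fixed positive multiple of $L$. On $E$, for small $c$, all the $S^{i,h}_n$ are positive from then until $T_0$. Thus $\mathcal P^{1-h}$ causes no stop, and the positivity condition has no effect on $\mathcal P^h$.

On $E$, the protocol $\mathcal P^h$ makes $O(1+Z^*)$ queries, and $|y_i|=O(1+Z^*)$. By induction, its $j$th query, with clock $t$, is executed when
$$0\le\theta_n-L-t\sqrt L\le2Ij.\tag{11}$$
Condition (10) is equivalent to
$$\frac{\theta_n-L}{\sqrt L}\ge Z^{\ell,h}_n+\sum_{i\ne\ell}y_i.\tag{12}$$
It follows that all queries of $\mathcal P^h$ and all stops occur within $O(\sqrt L(1+Z^*))=O(L^{5/6})$ steps of $n^*=\lfloor L/I\rfloor$. Jensen's inequality gives $I_i\ge2\log(1/\rho)$, so $n^*\le T_0/2$ and the deadline is not reached.

It also follows that
$$X_c=\frac{\sum_nK(A_n)-eL}{\sqrt L}\,\mathbf 1_E$$
is $O(1+Z^*)$ in absolute value. Hence it is uniformly integrable.

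By Kolmogorov's inequality, $Z^{i,h}_n-Z^{i,h}_{n^*}\to0$ in probability, uniformly over this window. The vector $(Z^{i,h}_{n^*})_i$ converges in law to $(Z_i)_i$, and the query endpoints form a locally finite set. With probability tending to one, the policy therefore follows the branch of $\mathcal P^h$ selected by $(Z^{i,h}_{n^*})_i$.

By (11) and (12), $X_c$ converges in law to $R^\sharp$. Thus $x_h\to\mathbb ER^\sharp$, and the claim of Step 1 completes the proof. ∎

## Appendix III: Proof of Theorem 2

With equal prices, the loss does not depend on who leaves:
$$\Lambda=e(t_1-W)^++(e/\lambda-e)(W-t_1)^+.$$
Writing each positive part as an integral gives
$$\mathbb E\Lambda=\frac e\lambda\int_{\mathbb R}\Big\{(1-\lambda)\mathbb P(W>t)+\mathbb E\big[\lambda-\mathbf 1_{\{W>t\}};\,t_1>t\big]\Big\}\,dt.\tag{13}$$
By (4), the event $\{t_1>t\}$ has the form $\{Z_1\in D_1,Z_2\in D_2\}$. We minimize the integrand over all such products, separately for each $t$.

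For fixed $D_2$ of positive probability, an optimal $D_1$ is
$$\{z:\mathbb P(Z_2>t-z\mid Z_2\in D_2)>\lambda\},$$
which is an upper half-line. The same holds with the indices exchanged. We may thus take $D_i=(z_i,\infty)$ with $z_i\in[-\infty,\infty]$, and a minimizer exists by continuity.

Any finite pair with $z_1+z_2=t$ makes the last expectation in (13) negative. So at a minimizer neither $z_i$ is $+\infty$. When $D_2$ is a nonempty half-line, the conditional probability above increases continuously from $0$ to $1$, strictly so while it is below $1$. The optimal $z_1$ is therefore finite and satisfies $Q_2(t-z_1)=\lambda Q_2(z_2)$. Together with the symmetric condition, this is (5).

The function $u_i(z)=\psi_i(z)-z$ is characterized by
$$\int_z^{z+u_i(z)}\frac{-Q_i'(y)}{Q_i(y)}\,dy=\log(1/\lambda).$$
The Gaussian hazard rate increases strictly from $0$ to $\infty$. Hence $u_i$ is a decreasing homeomorphism from $\mathbb R$ onto $(0,\infty)$.

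The second equality in (5) says that $u_1(z_1)=u_2(z_2)$. It makes $z_2$ an increasing homeomorphic function of $z_1$. Since $\psi_2$ is increasing and continuous, $t=z_1+\psi_2(z_2)$ is then also an increasing homeomorphic function of $z_1$. This proves the assertions about (5).

The events $\{t^*>t\}=\{Z_1>z_1(t),Z_2>z_2(t)\}$ minimize the integrand of (13) for every $t$ at once. The mean loss of $t^*$ is therefore at most $\kappa$, and $t^*$ is integrable by (3).

Now query $(-\infty,z_i(t)]$ for $i=1,2$ at the clocks $t=-m,-m+1/m,\dots$. This is a monotone protocol, and its departure clock converges to $t^*$ in $L^1$ as $m\to\infty$. This proves (i).

For (ii), scale so that $\sigma=1$, and write $Q=1-\Phi$. The two boundaries coincide, and $t^*=z+\psi(z)$, where $z=\min(Z_1,Z_2)$. Conditioning on this minimum gives
$$\kappa=2\int\varphi(z)\Big\{eQ(z)\big(z+\psi(z)\big)+\frac e\lambda\big[\varphi(\psi(z))-\psi(z)Q(\psi(z))\big]\Big\}dz.$$
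The terms containing the factor $\psi(z)$ cancel, because $Q(\psi(z))=\lambda Q(z)$. Next,
$$2\int z\varphi(z)Q(z)\,dz=\mathbb E\min(Z_1,Z_2)=-1/\sqrt\pi.$$
The substitution $w=\psi(z)$ has $\varphi(w)\,dw=\lambda\varphi(z)\,dz$, so
$$\int\varphi(z)\varphi(\psi(z))\,dz=\frac1\lambda\int_{-\Phi^{-1}(\lambda)}^\infty\varphi(w)^2\,dw=\frac{\Phi(\sqrt2\,\Phi^{-1}(\lambda))}{2\lambda\sqrt\pi}.$$
These identities give (6). Part (iii) follows from (i), Lemma 2 and Theorem 1. ∎

## Appendix IV: Proof of Lemma 3

Take a monotone protocol with $\mathbb E\Lambda=\kappa+\varepsilon$ and $\varepsilon\le1$. We bound $\varepsilon$ below by a positive constant. All constants below depend only on the prices and the variances, and not on the protocol.

By (3), $\mathbb E|t_r|\le C_1$ for every $r$. Put
$$a_i=e(\mathcal N\setminus\{i\})-e>0,\qquad F_i=\min_{j\ne i}f_j(Z_j).$$
Then $F_i\ge t_1$, and $F_i$ is independent of $Z_i$. We will use the Gaussian bound
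$$\mathbb E[Z_i-m\mid Z_i>m]\le\sigma_i^2/m.\tag{14}$$

*Step 1: Inserting a query.* For every $i$, every Borel set $D$ and all $s\le s'$,
$$\mathbb E[\Lambda;\,Z_i\in D,\,t_1>s]\le\mathbb E\big[a_i(s'-s)+\bar e|W-s'|;\,Z_i\in D\big]+\varepsilon.\tag{15}$$

To see this, insert $(s,i,D)$ on the spine just before the first query with clock greater than $s$. If there is no such query, the left side is zero. After a "yes", let all but one of the other observers leave at clock $s'$. The loss changes only on $\{Z_i\in D,\,t_1>s\}$, where it becomes at most $a_i(s'-s)+\bar e|W-s'|$. The new mean loss is at least $\kappa$, which gives (15).

Let $m\ge1$, and let $(D,s)$ be either $((m,\infty),m)$ or $((-\infty,-m],-m)$. By (14), $\mathbb E[|W-s|\mid Z_i\in D]\le C_2$. By (3), $t_1-s\le\Lambda/\Delta+|W-s|$. Taking $s'=s$ in (15), we obtain
$$\mathbb E[(t_1-s)^+\mid Z_i\in D]\le C_3\qquad\text{whenever }\varepsilon\le\mathbb P(Z_i>m).\tag{16}$$

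*Step 2: For small $\varepsilon$, every observer leaves first with probability at least a constant $p'>0$.* Fix $m=\max\{1,4(C_1+C_3)\}$ and condition on $Z_j\le-m$. By (16), $t_1\ge-m/2$ has conditional probability at most $2C_3/m$. By independence and $F_j\ge t_1$, the event $F_j\le-m/2$ has conditional probability at most $2C_1/m$. So with conditional probability at least $1/2$ we have $t_1<F_j$, and $j$ leaves first.

*Step 3: No observer can hold the others back.* We prove the following.

*Claim:* For every $\eta\in(0,1)$ there are $u_\eta<\infty$ and $\varepsilon_\eta>0$ such that $\varepsilon\le\varepsilon_\eta$ implies $\mathbb P(F_i>u_\eta)<\eta$ for every $i$.

*Proof of claim:* It suffices to treat one $i$. Put
$$d=2C_3/\eta,\qquad q=\prod_{j\ne i}\mathbb P(Z_j>d+1).$$
Choose $m\ge1$ so large that $2\bar e\sigma_i^2/m\le\Delta\eta q/4$, and put $\omega=\mathbb P(Z_i>m)$. Suppose that $\varepsilon\le\omega$ and $\mathbb P(F_i>m+d)\ge\eta$. We will show that $\varepsilon\ge\Delta\omega\eta q/4$, which proves the claim with $u_\eta=m+d$.

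By independence and (16),
$$\eta d\;\mathbb P\big(f_i(Z_i)>m+d\mid Z_i>m\big)\le C_3,$$
so this conditional probability is at most $1/2$. By monotonicity, $\{F_i>m+d\}$ is a product of upper half-lines. Hence
$$\mathbb P\big(F_i>m+d,\ Z_j>d+1\text{ for all }j\ne i\big)\ge\eta q.$$
If this event occurs together with $Z_i>m$ and $f_i(Z_i)\le m+d$, then $i$ leaves first and $W-t_1\ge1$. Writing $G=\{Z_i>m,\ i\text{ leaves first}\}$, we get
$$\mathbb E[(W-t_1)^+;G]\ge\omega\eta q/2.\tag{17}$$

On $G$, the value of $Z_i$ is nearly known, so the departure of $i$ conveys little. We exploit this by keeping $i$ active.

Let $Z'$ be an independent variable with the law of $Z_i$ given $Z_i>m$. Put $\tilde Z_i=Z_i$ if $Z_i\le m$, and $\tilde Z_i=Z'$ otherwise. Put $\tilde Z_j=Z_j$ for $j\ne i$. The vector $\tilde Z$ has the same law as $Z$.

For each fixed $Z'$, define a new protocol by running the old one on $\tilde Z$, with one exception. If a spine query to $i$ has a set containing $Z'$, that set contains $(-\infty,m]$, so the old protocol would surely remove $i$. Ask instead whether $Z_i\le m$. After a "no", keep $i$ active but continue as though it had left. This exception occurs exactly on the event $\tilde G$, defined as $G$ for the vector $\tilde Z$.

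In the exceptional branch, split each later query into finitely many queries at the same clock. In this way a departing observer $j$ discloses a finite-valued approximation $[Z_j]$ of $Z_j$. When the old protocol reaches a leaf, its last observer $\ell$ is still accompanied by $i$. Let $\ell$ leave at
$$t'=\max\Big(t_{N-1},\,Z'+\sum_{j\ne i}[Z_j]\Big).$$
This takes finitely many queries about $[Z_\ell]$. Observer $i$ then finishes alone.

Here and until the end of the claim, $t_r$ and $R$ refer to the old protocol run on $\tilde Z$. Put $\zeta=\sum_{j\ne i}|[Z_j]-Z_j|$. On $\tilde G$,
$$|t'-t_N|\le\zeta,\qquad(W-t')^+\le\zeta+|Z_i-\tilde Z_i|.$$
By (1), the presence of $i$ lowers every price after $t_1$ by at least $\Delta$. Off $\tilde G$, the departures are unchanged, and only the sum $W$ differs. In both cases,
$$R_{\rm new}\le R-\Delta(t_N-t_1)\mathbf 1_{\tilde G}+2\bar e\zeta+\bar e|Z_i-\tilde Z_i|.$$

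We have $\mathbb ER_{\rm new}\ge\kappa$ and $\mathbb ER=\kappa+\varepsilon$. By (14), $\mathbb E|Z_i-\tilde Z_i|\le2\omega\sigma_i^2/m$. Also, $\mathbb E\zeta$ can be made arbitrarily small. Since $t_N-t_1\ge(\sum_j\tilde Z_j-t_1)^+$, inequality (17) gives
$$\varepsilon\ge\Delta\omega\eta q/2-2\bar e\omega\sigma_i^2/m\ge\Delta\omega\eta q/4.$$
This proves the claim.

*Step 4: An observer with a large deficit risks an expensive finish.* Let $a=\min_ja_j$. We find constants $p,\Delta'>0$ and $u<\infty$ with the following property. For small $\varepsilon$ there are an observer $i$ with $a_i=a$, an index $r\in\{1,2\}$, and an event $\Omega$ depending only on $(Z_j)_{j\ne i}$, such that $\mathbb P(\Omega)\ge p$ and
$$t_r\le u,\qquad e(B_r)\ge e+a+\Delta'\qquad\text{on }\Omega\cap\{Z_i>u\}.\tag{18}$$

*Case A: $a_j>a$ for some $j$.* Choose $i$ with $a_i=a$. Put $r=1$ and $\Delta'=a_j-a$. Let $E$ be the event that $j$ leaves first. By Step 2, $\mathbb P(E)\ge p'$.

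*Case B: all the $a_j$ are equal.* The hypothesis of the lemma then forces $N\ge3$. Put $r=2$ and $\Delta'=\Delta$. By averaging, there is an $i$ for which the event $E$ that $i$ is not among the first two to leave has probability at least $(N-2)/N\ge1/3$.

In either case, put $p=\min(p',1/3)/2$. Choose $u$ so large that $C_1/u+\max_j\mathbb P(Z_j>u)\le p$. Then $E\cap\{t_r\le u,\,Z_i\le u\}$ has probability at least $p$. By Fubini's theorem, its section $\Omega$ at some value $Z_i=z\le u$ has probability at least $p$.

Now raise $Z_i$ from $z$ to any value above $u$. By monotonicity, the answers of $i$ on the spine remain "no", so the first departure is unchanged. This proves (18) in Case A.

In Case B, the run is unchanged until either the original second departure occurs or $i$ leaves at an earlier query. Either way, $t_2\le u$. Also $e(B_2)\ge e(B_1)+\Delta=e+a+\Delta$. This proves (18).

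*Step 5: An early warning improves the protocol.* Put $\eta=\min\{1/2,\Delta'p/(2a)\}$ and $u'=\max(u,u_\eta)$. Assume that $\varepsilon$ is small enough for Steps 3 and 4. The variable
$$X=a\mathbf 1_{\{F_i\le u'\}}+\Delta'\mathbf 1_\Omega$$
is bounded, is independent of $Z_i$, and satisfies $\mathbb EX\ge a+\Delta'p/2$.

Let $M>\max(u',1)$. After the first departure the price is at least $e+a$, and it rises with each further departure. By (2) and (18), on $\{Z_i>M\}$,
$$\Lambda\ge X(W-u')^+\ge X\big(M-u'-|W-M|\big).$$
Since $t_1$ is nondecreasing in $Z_i$,
$$\mathbb P(t_1\le-\sqrt M\mid Z_i>M)\le\mathbb P(t_1\le-\sqrt M)\le C_1/\sqrt M.$$
It follows that
$$\mathbb E\big[\Lambda\mathbf 1_{\{t_1>-\sqrt M\}}\mid Z_i>M\big]\ge(a+\Delta'p/2)M-C_4\sqrt M,$$
where $C_4$ does not depend on $M$ or on the protocol.

On the other hand, apply (15) with $D=(M,\infty)$, $s=-\sqrt M$ and $s'=M$. It bounds the same conditional expectation above by
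$$a(M+\sqrt M)+\bar eC_2+\varepsilon/\mathbb P(Z_i>M).$$
Fix $M$ so large that $\Delta'pM/2\ge(a+C_4)\sqrt M+\bar eC_2+1$. Comparing the two bounds gives $\varepsilon\ge\min_j\mathbb P(Z_j>M)$.

Thus every monotone protocol either violates one of finitely many fixed smallness conditions on $\varepsilon$, or satisfies this positive lower bound. Hence $\hat\kappa>\kappa$. ∎
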